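# Sharp error exponents for small noise feedback controls in ergodic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We take the feedback that is optimal for an ergodic control problem with additive isotropic noise of size $\varepsilon$, and apply it to the same system with noise $\delta<\varepsilon$. For asymptotically flat drifts and bounded costs, both with bounded first and second derivatives in the state, the loss is at most $C\varepsilon^2\delta^{-4/3}$. In dimension at least four, for small $\varepsilon$ and $\delta\le\varepsilon^{1+\kappa}$ with $\kappa>0$ fixed, we construct examples whose loss is $\min\{1,\varepsilon^2\delta^{-4/3}\}$ up to a logarithmic factor. The examples depend on $(\varepsilon,\delta)$ and satisfy uniform bounds. Thus the critical noise level for the worst case loss is $\delta=\varepsilon^{3/2}$, up to a logarithm.

## 1. Introduction

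A degenerate control problem can be approximated by adding a small noise and solving the resulting nondegenerate Hamilton–Jacobi–Bellman (HJB) equation. Suresh Kumar and Desai [11] develop this approach for ergodic control and obtain error bounds for the resulting controls. We ask how far these bounds survive when the minimizing selector of the HJB equation is used as a feedback of the true state.

Consider the state dynamics
$$dX(t)=m(X(t),U(t))\,dt+\delta\,dW(t),\qquad X(0)=x\in\mathbb R^d,\tag{1.1}$$
where $0\le\delta\le1$ and $W$ is a $d$-dimensional Wiener process. Admissible controls $U(\cdot)$ are non-anticipative and take values in a compact metric space $\mathbb U$. Relaxed controls are included by replacing $\mathbb U$ with $\mathcal P(\mathbb U)$. The cost and the value are
$$\rho_\delta(x,U(\cdot))=\liminf_{t\to\infty}\frac1tE_x\int_0^t r(X(t'),U(t'))\,dt',\qquad \rho^*_\delta=\inf_{U(\cdot)}\rho_\delta(x,U(\cdot)).$$
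For a stationary Markov control $U(t)=v(X(t))$ we write $\rho_\delta(x,v)$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The positive constants $c,C$ may change from line to line and never depend on $\varepsilon$ or $\delta$.

**Assumption (A).**

- The functions $m,r$ are jointly continuous and $C^2$ in $x$. The quantities $|m(0,u)|$, $|r|$ and the operator norms of the first and second $x$-derivatives of $m,r$ are at most $M$.
- $\langle m(x,u)-m(y,u),x-y\rangle\le-|x-y|^2$ for all $x,y,u$.

The second condition is the asymptotic flatness of [11, Section 3]. It makes $\rho^*_\delta$ independent of $x$. For $0<\varepsilon\le1$ the HJB equation
$$\frac{\varepsilon^2}2\Delta\varphi+\min_{u\in\mathbb U}\big[\langle m(x,u),\nabla\varphi\rangle+r(x,u)\big]=\rho_\varepsilon^*\tag{1.2}$$
has a Lipschitz $C^2$ solution, unique up to a constant (Lemma A.1). By an *$\varepsilon$-selector* we mean a measurable $v:\mathbb R^d\to\mathbb U$ attaining the minimum at every $x$.

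The following is known from [11, Lemma 3.2, Theorem 3.3 and its proof].

**Theorem 1.1.** *Assume (A). For every admissible control process,*
$$|\rho_\varepsilon(x,U(\cdot))-\rho_\delta(x,U(\cdot))|\le M\sqrt d\,|\varepsilon-\delta|.$$
*The same bound holds for $|\rho_\varepsilon^*-\rho^*_\delta|$.*

The case treated there is $\delta=0$, and the proof is unchanged. Solutions with the same control, Wiener process and initial state satisfy $E|X^\varepsilon(t)-X^\delta(t)|^2\le d(\varepsilon-\delta)^2/2$ by Itô's formula.

Hence, for an $\varepsilon$-selector $v$, the process $v(X^\varepsilon(t))$ loses only $O(\varepsilon)$ at every noise level $\delta\le\varepsilon$. This control is in *prescribed form*: it reads an auxiliary process $X^\varepsilon$ with noise $\varepsilon$. We study the feedback $v(X(t))$ instead. For $0<\delta\le\varepsilon$ put
$$\mathcal E(\varepsilon,\delta)=\sup\big[\rho_\delta(x,v)-\rho^*_\delta\big].$$
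The supremum is over all systems satisfying (A) with given $d,M$ and all their $\varepsilon$-selectors. The bracket does not depend on $x$.

Several earlier results are related. Pradhan and Yüksel [9] prove that the loss from a misspecified diffusion model tends to zero as the model approaches a fixed nondegenerate one. Reisinger and Zhang [10] prove Lipschitz stability of regularized feedbacks for nondegenerate exit time problems. Fleming [5] obtains small noise expansions in regions where the deterministic value function is smooth. For deterministic control-affine systems with quadratic control cost, Kunisch and Vásquez-Varas [7] show that mollifying a semiconcave value function gives feedbacks that are nearly optimal in an $L^p$ sense in the initial state. These results do not estimate $\mathcal E$, for which both noise levels vanish and $\nabla^2\varphi$ may be of size $\varepsilon^{-2}$.

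We prove two bounds. Firstly, Theorem 2.2 shows that in every dimension
$$\mathcal E(\varepsilon,\delta)\le C\min\{1,\ \varepsilon^2\delta^{-4/3}\},\qquad0<\delta\le\varepsilon\le1.\tag{1.3}$$
No convexity in the control and no regularity of the selector is assumed.

Secondly, let $d\ge4$, let $M$ exceed an absolute constant, and fix $\kappa>0$. Theorem 4.4 shows that for small $\varepsilon$
$$\mathcal E(\varepsilon,\delta)\ge c\min\{1,\ \varepsilon^2\delta^{-4/3}(\log(1/\varepsilon))^{-2/3}\},\qquad0<\delta\le\varepsilon^{1+\kappa}.\tag{1.4}$$

For such $d$ and $M$, the two bounds give
$$\lim_{\varepsilon\to0}\frac{\log\mathcal E(\varepsilon,\varepsilon^p)}{\log\varepsilon}=\max\Big\{2-\frac{4p}3,\ 0\Big\}\qquad\text{for every }p>1.$$
So the uniform $O(\varepsilon)$ bound for prescribed controls fails for feedbacks whenever $p>1$. The worst case loss still tends to zero for $p<3/2$, and it stays bounded away from zero for $p>3/2$.

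Section 2 proves the upper bound. Section 3 constructs a viscous layer that attracts the closed loop dynamics. Section 4 embeds this layer in a control problem and proves the lower bound. Standard facts about (1.2) and invariant measures are in the Appendix.

## 2. Feedback under smaller noise: General results

In this section constants depend only on $d$ and $M$. Fix $0<\delta\le\varepsilon\le1$ and an $\varepsilon$-selector $v$. Set
$$b(x)=m(x,v(x)),\qquad\mathcal L_\delta f=\frac{\delta^2}2\Delta f+\langle b,\nabla f\rangle,\qquad\theta=\frac{\delta^2}{\varepsilon^2},\qquad G=-\frac{\varepsilon^2}2\Delta\varphi.$$
Let $\eta$ be the invariant probability measure of $\mathcal L_\delta$. It has a density, each of its moments is bounded by a constant, and
$$\int\mathcal L_\delta f\,d\eta=0\tag{2.1}$$
for $f\in C^2$ with $f,\nabla f,\Delta f$ of polynomial growth (see the Appendix).

By Lemma A.1, $|\nabla\varphi|\le M$ and $N:=\Lambda I-\nabla^2\varphi\ge0$ for a constant $\Lambda$. Put $T=\int\operatorname{tr}N\,d\eta$.

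When $\delta=\varepsilon$, testing (2.1) with $|\nabla\varphi|^2$ gives the Hessian estimate of the nonlinear adjoint method [4, 2]. When $\delta<\varepsilon$, a transport term remains. We control it by testing with $G$ as well.

**Lemma 2.1.** *Assume (A). Then $T\le C\delta^{-4/3}$.*

*Proof.* For fixed $x$ let
$$G^x(y)=\langle m(y,v(x)),\nabla\varphi(y)\rangle+r(y,v(x))-\rho^*_\varepsilon.$$
By (1.2), $G$ is locally Lipschitz, $|G|\le C(1+|x|)$, and $G\le G^x$ with equality at $x$. Therefore, almost everywhere,
$$\nabla G=\nabla^2\varphi\,b+e,\qquad|e|\le C.\tag{2.2}$$
Also $\|\nabla^2\varphi\|\le C+\operatorname{tr}N$ and $\operatorname{tr}N=d\Lambda+2G/\varepsilon^2$. Thus $\nabla^2\varphi$ and $\nabla G$ have polynomial growth, which justifies the dominated convergence used below.

*Step 1.* Define
$$\Delta_hf(x)=\frac{2(d+2)}{h^2}\Big(\frac1{|B_h|}\int_{B_h(x)}f-f(x)\Big).$$
By the mean value formula, $\Delta_hf=K_h*\Delta f$ for $f\in C^2$, where $K_h$ is a probability density supported in $B_h$. The function
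$$G_h=-\frac{\varepsilon^2}2\Delta_h\varphi=K_h*G$$
is $C^2$, and $\Delta G_h(x)=\Delta_hG(x)\le\Delta_hG^x(x)$.

With $u=v(x)$, write
$$\langle m(y,u),\nabla\varphi(y)\rangle=\langle b(x),\nabla\varphi(y)\rangle+\langle m(y,u)-b(x),\nabla\varphi(x)\rangle+\langle m(y,u)-b(x),\nabla\varphi(y)-\nabla\varphi(x)\rangle.$$
Apply $\Delta_h$ in $y$ at $y=x$. The first term gives $-2\varepsilon^{-2}\langle b,\nabla G_h\rangle$, and (A) bounds the others. Hence
$$\mathcal L_\varepsilon G_h(x)\le C\varepsilon^2\Big(1+\sup_{B_h(x)}\|\nabla^2\varphi\|\Big).$$
Now use $\mathcal L_\delta=\theta\mathcal L_\varepsilon+(1-\theta)\langle b,\nabla\rangle$ in (2.1) with $f=G_h$. Let $h\to0$ along a sequence for which $\nabla G_h\to\nabla G$ almost everywhere. We get
$$-(1-\theta)\int\langle b,\nabla G\rangle\,d\eta\le C\delta^2(1+T).$$
By (2.2) and $\int|b|^2d\eta\le C$,
$$(1-\theta)\int\langle Nb,b\rangle\,d\eta\le C(1+\delta^2T).\tag{2.3}$$

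*Step 2.* Apply (2.1) to $\frac12|\nabla\tilde\varphi|^2$, where $\tilde\varphi$ is a mollification of $\varphi$, and remove the mollification. This gives
$$\int\Big(\frac{\delta^2}2\|\nabla^2\varphi\|^2-\theta\langle\nabla G,\nabla\varphi\rangle+\langle\nabla^2\varphi\,b,\nabla\varphi\rangle\Big)d\eta=0.$$
Since $|\langle Nb,\nabla\varphi\rangle|\le M\langle Nb,b\rangle^{1/2}(\operatorname{tr}N)^{1/2}$, (2.2) and (2.3) yield
$$\frac{\delta^2}2\int\|\nabla^2\varphi\|^2d\eta\le C+(1-\theta)\int\langle Nb,\nabla\varphi\rangle\,d\eta\le C+C(1+\delta^2T)^{1/2}T^{1/2}.$$
By Jensen's inequality, $\delta^2T^2\le C(1+T^{1/2}+\delta T)$. Absorbing the last term gives $\delta^2T^2\le C(1+T^{1/2})$, and the lemma follows. ∎

**Theorem 2.2.** *Assume (A). For $0<\delta\le\varepsilon\le1$, every $\varepsilon$-selector $v$ and every $x$,*
$$\rho_\delta(x,v)-\rho_\delta^*\le C\min\{1,\ (\varepsilon^2-\delta^2)\delta^{-4/3}\}.$$

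*Proof.* Integrating (1.2) against $\eta$ and using (2.1),
$$\rho_\delta(x,v)=\rho^*_\varepsilon-\frac{\varepsilon^2-\delta^2}2\int\Delta\varphi\,d\eta=\rho^*_\varepsilon+\frac{\varepsilon^2-\delta^2}2(T-d\Lambda).\tag{2.4}$$
For every $u$, (1.2) and $\Delta\varphi\le d\Lambda$ give
$$\frac{\delta^2}2\Delta\varphi+\langle m(\cdot,u),\nabla\varphi\rangle+r(\cdot,u)\ge\rho_\varepsilon^*-\frac{\varepsilon^2-\delta^2}2d\Lambda.$$
By Itô's formula the right side is at most $\rho^*_\delta$. So the loss is at most $(\varepsilon^2-\delta^2)T/2$, and Lemma 2.1 applies. The loss is also at most $2M$. ∎

**Remark 2.3.** If $\varepsilon\le\delta\le1$, the first equality in (2.4), the bound $\Delta\varphi\le d\Lambda$ and Theorem 1.1 show that the loss is $O(\delta)$. Large losses can therefore arise only when the noise is overestimated.

## 3. A viscous layer that attracts

We first describe the idea of the example. Suppose $\varphi$ has a concave corner, smoothed over a layer of width $n^{-2}$. By (2.4), time spent in this layer costs about $\varepsilon^2n^2$. We arrange that the optimal feedback pulls the state towards the centre of the layer at rate $n$. Noise of size $\varepsilon$ overcomes this pull, but noise with $\delta^2n^3\ll1$ does not. The choice $n\approx\delta^{-2/3}$ then gives the loss $\varepsilon^2\delta^{-4/3}$.

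An optimal feedback pushes away from a concave corner, so the attraction must be indirect. We obtain it from a periodic modulation, as in vibrational stabilization [8].

**Lemma 3.1.** *There are smooth $2\pi$-periodic functions $\alpha,\gamma$ with $|\alpha|\le10$, and a smooth $2\pi$-periodic positive definite matrix $\Pi$, such that*
$$\Pi'+A\Pi+\Pi A=-I,\qquad A(\tau)=\begin{pmatrix}2&\alpha(\tau)\\ \alpha(\tau)&\gamma(\tau)\end{pmatrix}.$$

*Proof.* For a positive integer $\Omega$ take
$$f=2+\cos\Omega\tau,\qquad\alpha=10\cos\Omega\tau,\qquad\gamma=-3+f'/f.$$
In the equation $\zeta'=A\zeta$, divide the second coordinate by $f$. The new coefficient matrix and its mean are
$$\begin{pmatrix}2&\alpha f\\ \alpha/f&-3\end{pmatrix},\qquad\bar A=\begin{pmatrix}2&5\\10-20/\sqrt3&-3\end{pmatrix}.$$
The matrix $\bar A$ has trace $-1$ and determinant $100/\sqrt3-56>0$, so its eigenvalues have negative real parts.

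The new coefficients are bounded uniformly in $\Omega$. Hence the monodromy over the period $2\pi/\Omega$ is $I+(2\pi/\Omega)\bar A+O(\Omega^{-2})$. Fix $\Omega$ so large that its spectral radius is less than one. Then the fundamental matrix $Y(\tau',\tau)$ of $\zeta'=A\zeta$ decays exponentially, and we take
$$\Pi(\tau)=\int_\tau^\infty Y(\tau',\tau)^TY(\tau',\tau)\,d\tau'.\qquad∎$$

Fix a smooth concave function $\pi$ with $\pi(t)=\min\{t,0\}$ for $|t|\ge1/4$. Put
$$h(P,J)=2-2|P|+\pi(J-1+2|P|).$$
This is a smoothed minimum of $1+J$ and $2-2|P|$. Since $0\le\pi'\le1$, it is concave on $\mathbb R^2$ and nondecreasing in $J$. On the strip $|J|<1/4$ it is smooth and satisfies
$$h=1+J\ \text{ if }|P|\le\tfrac14,\qquad h\ge\tfrac12\ \text{ if }|P|\le\tfrac34,\qquad h=2-2|P|\ \text{ if }|P|\ge\tfrac34.\tag{3.1}$$
For $\mu>0$ define the concave function
$$H(p)=h(p_1,J(p)),\qquad J(p)=\mu\big(p_3-\tfrac12p_1^2-\tfrac12p_2^2\big),\qquad p\in\mathbb R^3.$$
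Below, $\psi$ is a function of $(y,\sigma,\tau)\in\mathbb R^3$, and $\zeta=(y,\sigma)$.

**Lemma 3.2.** *There are absolute constants $c,C$ with the following property. For each integer $K\ge1$ and all sufficiently small $\mu>0$, there is a smooth $\psi$, $2\pi$-periodic in $\tau$, with $|J(\nabla\psi)|<1/4$ and with $\psi_\sigma=0$ for $|\sigma|\ge1$, such that:*

*(a) The residual $E:=\frac12\psi_{yy}+H(\nabla\psi)$ vanishes for $|y|\ge1$, and $\|E\|_{C^2}\le\mu^K$.*

*(b) $|\psi|\le C+|y|$, $|\psi_y|\le1$ and $ce^{-4|y|}\le-\psi_{yy}\le Ce^{-4|y|}$. For every derivative $\partial$ in $(\sigma,\tau)$ of order one to four,*
$$|\partial\psi|\le C,\qquad|\partial\psi_y|+|\partial\psi_{yy}|\le Ce^{-4|y|}.$$

*(c) $|\nabla_\zeta\psi+A(\tau)\zeta|\le C|\zeta|^2$ for $|\zeta|\le1$.*

*Proof.* Fix a smooth function $\ell(\sigma)$ that equals $\sigma$ near $0$, vanishes for $|\sigma|\ge1/2$, and satisfies $|\ell|\le1/40$. Put $J_{-1}=0$. For $j\ge0$ solve the ordinary differential equation in $y$
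$$\partial_y^2\psi_j=-2h(\partial_y\psi_j,J_{j-1}),\qquad\psi_j|_{y=0}=-\tfrac12\gamma\ell^2,\qquad\partial_y\psi_j|_{y=0}=-\alpha\ell,$$
and put $J_j=J(\nabla\psi_j)$.

Suppose that, for $\mu$ near $0$, the function $J_{j-1}$ is smooth in $(y,\sigma,\tau,\mu)$ and $|J_{j-1}|<1/4$. Then $\psi_j$ is smooth. The equation for $P=\partial_y\psi_j$ has the constant solutions $\pm1$, and $|P|\le1/4$ at $y=0$. Hence $|P|<1$ and $P$ decreases in $y$.

By (3.1), $P_y\le-1$ while $|P|\le3/4$, so $|P|\ge3/4$ for $|y|\ge1$. There the equation is linear, and
$$\psi_j=-|y|+a_\pm-b_\pm e^{-4|y|}\qquad(\pm y\ge1),\tag{3.2}$$
with smooth functions $a_\pm$ and $b_\pm>0$ of $(\sigma,\tau,\mu)$. Inductively, $\psi_j$ is periodic in $\tau$ and independent of $(\sigma,\tau)$ for $|\sigma|>1/2$. Thus $\nabla\psi_j$ is bounded, $|J_j|<1/4$ for small $\mu$, and the induction continues.

If $J_j-J_{j-1}=O(\mu^{j+1})$ locally uniformly, then Gronwall's inequality gives $\psi_{j+1}-\psi_j=O(\mu^{j+1})$ locally uniformly. Being smooth, this difference is $\mu^{j+1}$ times a smooth function. So $J_{j+1}-J_j$ is $\mu^{j+2}$ times a smooth function. Since $J_0-J_{-1}=O(\mu)$, this holds for all $j\ge0$.

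Take $\psi=\psi_K$. Then
$$E=h(\psi_y,J_K)-h(\psi_y,J_{K-1})$$
vanishes for $|y|\ge1$ by (3.1) and is $O(\mu^{K+1})$ in $C^2$. This proves (a).

As $\mu\to0$, $\psi_K$ converges with all derivatives on $\{|y|\le1\}$ to $\psi_0$, which depends on neither $\mu$ nor $K$. Together with (3.2), this proves (b) with absolute constants.

Finally, at $\zeta=0$ the initial data give $\nabla\psi_j=0$, and hence $J_j=0$, for all $j$. At this point $\psi_{yy}=-2$, $\psi_{y\sigma}=-\alpha$ and $\psi_{\sigma\sigma}=-\gamma$. Taylor's formula gives (c). ∎

## 4. Feedback under smaller noise: The lower bound

We choose $\varphi$ and the closed loop drift $b$ first, and then find a cost for which they are optimal. This is the inverse approach to optimal control, going back to Kalman [6]. The cost is built from touching paraboloids, as in the representation of a semiconcave function as a minimum of smooth functions [3].

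Fix $0<\kappa\le1/2$ and let $0\le\delta\le\varepsilon^{1+\kappa}$. For a small absolute constant $c_0\in(0,1)$, to be fixed below, put
$$n=\Big\lfloor c_0\min\big\{\varepsilon^{-1},(\delta^2\log(1/\varepsilon))^{-1/3}\big\}\Big\rfloor,\qquad g=\varepsilon^2n^2,\qquad\mu=\frac1{gn}.$$
When $\delta=0$, the minimum is $\varepsilon^{-1}$. Throughout, $\varepsilon$ is small in terms of $\kappa$ and $c_0$, and $o(1)$ refers to $\varepsilon\to0$, uniformly in $\delta$. Then $n\to\infty$ and
$$\varepsilon^{2/3}\le g\le c_0^2,\qquad\delta^2n^3\log n\le c_0^3,\qquad\mu\le\varepsilon^\kappa.\tag{4.1}$$
Take $\psi$ from Lemma 3.2 with $K\ge2/\kappa$, so that $n^2\|E\|_{C^2}\le1$. The constants in Lemmas 4.1–4.3 and their proofs do not depend on $\kappa$ or $c_0$.

### 4.1. The closed loop drift

Write $x=(z,s,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^2$, with $\xi=R(\cos\vartheta,\sin\vartheta)$ and $\xi^\perp=R(-\sin\vartheta,\cos\vartheta)$. We evaluate $\psi$ at
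$$y=n^2z,\qquad\sigma=ns,\qquad\tau=n\vartheta.$$
Fix smooth cutoff functions with values in $[0,1]$ as follows.

| Function | Equals $1$ on | Equals $0$ on |
|---|---|---|
| $k_1(z)$ | $[-1,1]$ | complement of $(-2,2)$ |
| $k_2(R)$ | $[5,7]$ | complement of $(4,8)$ |
| $\chi(R)$ | $[3,9]$ | complement of $(2,10)$ |
| $\chi_0(R)$ | $[2,\infty)$ | $[0,1]$ |
| $\chi_1$ | complement of $(-4,4)$ | $[-3,3]$ |

Define
$$k=k_1(z)k_2(R),\qquad\Phi=n^{-2}\psi(y,\sigma,\tau),\qquad\varphi=k\Phi,$$
$$V=\big\langle\big(\chi_0(R)\Pi(\tau)+(1-\chi_0(R))I\big)\zeta,\zeta\big\rangle.$$
Both $\varphi$ and $V$ are smooth on $\mathbb R^4$, and $c|\zeta|^2\le V\le C|\zeta|^2$.

Let $H_i$ be the partial derivatives of $H$ at $\nabla\psi$. Let $h_P$ and $\omega=h_J\in[0,1]$ be those of $h$ at $(\psi_y,J(\nabla\psi))$. Define
$$b^1=(gH_1,\ gnH_2,\ gnH_3\,\xi^\perp)=(gh_P-\omega\psi_y/n,\ -\omega\psi_\sigma,\ \omega\xi^\perp),$$
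$$b^0=-(z,s,0)/D,\qquad D=(n^{-2}+z^2+s^2)^{1/2}.$$
The field $b^1$ is the optimal drift for the layer. The field $b^0$ will return the state to $z=s=0$ in a region where $\varphi=0$.

Let $\nu>0$ be the constant chosen in Lemma 4.1. Take smooth monotone functions $f_1,f_2$ such that $f_1=1$ on $[0,\nu]$, $f_1=-1$ on $[2\nu,\infty)$, $f_2=0$ on $[0,5]$ and $f_2=2$ on $[6,\infty)$. Put
$$\beta=n^{-2}(f_1(V)-f_2(R))\quad(R\le9),\qquad\beta=-1\quad(R\ge10),$$
and join these expressions by a smooth convex combination on $9\le R\le10$. Then
$$|\beta|\le3n^{-2}\ \text{ if }R\le9,\qquad\beta\le-n^{-2}\ \text{ if }V\ge2\nu\text{ or }R\ge6.\tag{4.2}$$

The closed loop drift is
$$b=\chi(R)b^1+(1-\chi(R))b^0-(\chi_1(z)z,\ \chi_1(s)s,\ 0)+(0,0,\beta\xi).$$
It is smooth, and $|b(x)+x|\le C$. The radial term moves the state towards $R\le1$ when it has left the layer, and towards $5\le R\le7$ when it is near the centre.

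**Lemma 4.1.** *For a sufficiently small absolute constant $\nu$, on $\{V\le4\nu\}$ we have*
$$|\zeta|\le1,\qquad\langle b,\nabla V\rangle\le-cnV,\qquad|\nabla V|\le Cn^2,\qquad|\Delta V|\le Cn^4.$$

*Proof.* Only the second inequality needs an argument. For small $\nu$ we have $|\psi_y|\le1/4$, so $\omega=1$ and $h_P=0$. Along $b^1$ we then have $\dot\tau=n$ and
$$\dot\zeta=-n\nabla_\zeta\psi=n\big(A\zeta+O(|\zeta|^2)\big).$$
By Lemma 3.1, $\langle b^1,\nabla V\rangle=n(-|\zeta|^2+O(|\zeta|^3))$ for $R\ge2$. Also $\langle b^0,\nabla V\rangle=-2V/D\le-nV$. The terms containing $\chi_1$ vanish. The radial term contributes only for $1\le R\le2$, where it is $O(n^{-2}V)$. ∎

### 4.2. The running cost

For $a\in\mathbb R^4$ define
$$F_a(x)=-\frac{\varepsilon^2}2\Delta\varphi(x)-\langle b(a)+a-x,\nabla\varphi(x)\rangle.$$

**Lemma 4.2.** *If $c_0$ is small enough, then $|F_a(x)|+|\nabla F_a(a)|\le C$ for all $a,x$, and*
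$$F_a(a+w)\le F_a(a)+\langle\nabla F_a(a),w\rangle+C|w|^2\qquad\text{for }|w|\le\tfrac12.$$

*Proof.* Put $q=n^2e^{-4|y|}$, and let $\nabla'$ be the gradient in $(s,\xi)$. On $\{|z|\le3,\ 3\le R\le9\}$, Lemma 3.2(b) gives
$$|\Phi|+|\nabla\Phi|+\|\nabla'^2\Phi\|\le C,\qquad cq\le-\Phi_{zz}\le Cq,\qquad|\nabla'\Phi_z|\le C\sqrt q.\tag{4.3}$$
Moreover $\Phi_s=0$ for $|s|\ge1$. Hence
$$\varepsilon^2|\Delta\varphi|+|\nabla\varphi|+|\langle x,\nabla\varphi\rangle|\le C,\tag{4.4}$$
which bounds $F_a$.

Write $x=a+w$ with $|w|\le1/2$. We may assume that $a$ is within distance $1/2$ of the support of $k$, since otherwise $F_a=0$ on this ball. Then (4.3) holds on the ball.

Call $f$ *good* if $f(a+w)\le f(a)+\langle l,w\rangle+C|w|^2$ for some $l$ with $|l|\le C$. It suffices to show that $F_a$ is good. Since $k$ depends only on $(z,R)$ and $\Phi$ does not depend on $R$,
$$F_a=kF^0+\Gamma\Phi-\varepsilon^2k_z\Phi_z,$$
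where
$$F^0=-\frac{\varepsilon^2}2\Delta\Phi-\langle b(a)-w,\nabla\Phi\rangle,\qquad\Gamma=-\frac{\varepsilon^2}2\Delta k-\langle b(a)-w,\nabla k\rangle.$$

*The last two terms.* The product $k_z\Phi_z$ is supported in $|z|\ge1$. By (3.2) it has bounded $C^2$ norm, so the last term is good.

The function $\Gamma$ has bounded $C^2$ norm and $\Phi$ is bounded and Lipschitz, so $(\Gamma-\Gamma(a))\Phi$ is good. If $|z(a)|\ge1$, then $\nabla^2\Phi$ is bounded on the ball. If $|z(a)|\le1$, then $\nabla k(a)$ is radial in $\xi$, so $|\Gamma(a)|\le Cn^{-2}$ by (4.1) and (4.2), while $\|\nabla^2\Phi\|\le Cn^2$. In both cases $\Gamma(a)\Phi$ is good.

*The first term.* We have
$$-\frac{\varepsilon^2}2\Delta\Phi=gH(\nabla\psi)-Q,\qquad Q=gn^{-2}\Big(n^2E+\tfrac12\psi_{\sigma\sigma}+\tfrac12R^{-2}\psi_{\tau\tau}\Big).$$
By Lemma 3.2,
$$|\nabla Q|+\|\nabla'^2Q\|\le Cg,\qquad|Q_{zz}|\le Cgq,\qquad|\nabla'Q_z|\le Cg\sqrt q.\tag{4.5}$$

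At $a$ we have $\chi=1$ and $\chi_1(z)=0$. If $\chi_1(s(a))\ne0$, then $\Phi_s=0$ on the ball. The $\xi$-component of $b(a)$ is $B\xi(a)$, where $B\xi=\omega(a)\xi^\perp+\beta(a)\xi$. Since $\langle\xi,\nabla_\xi\Phi\rangle=0$ and $\langle\xi^\perp,\nabla_\xi\Phi\rangle=\psi_\tau/n$, it follows that
$$F^0=Z-Q+\langle Bw_\xi,\nabla_\xi\Phi\rangle+\langle w,\nabla\Phi\rangle,$$
where
$$Z=g\big[H(\nabla\psi)-\langle\nabla H(\nabla\psi|_a),\nabla\psi\rangle\big].$$
By concavity of $H$, $Z(x)\le Z(a)$.

Put $S=w_z^2\int_0^1q(a+tw)\,dt$. Integrating (4.3) and (4.5) along the segment from $a$ to $x$ gives
$$\begin{aligned}
\langle w,\nabla\Phi(x)-\nabla\Phi(a)\rangle&\le-cS+C|w|\sqrt S+C|w|^2,\\
|\nabla_\xi\Phi(x)-\nabla_\xi\Phi(a)|&\le C(\sqrt S+|w|),\\
|Q(x)-Q(a)-\langle\nabla Q(a),w\rangle|&\le Cg(S+|w|^2).
\end{aligned}$$
Therefore, for some $l$ with $|l|\le C$,
$$F^0(x)\le F^0(a)+\langle l,w\rangle-(c-Cg)S+C|w|\sqrt S+C|w|^2.$$
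Since $g\le c_0^2$, Young's inequality shows that $F^0$ is good when $c_0$ is small. Finally, $|F^0(a)|\le C$, and $k\ge0$ has bounded $C^2$ norm. Thus $kF^0$ is good. ∎

We can now define the control problem. Let $\mathbb U$ be the closure of the set of points
$$u_a=\big(a,\ b(a)+a,\ F_a(a),\ \nabla F_a(a)\big),\qquad a\in\mathbb R^4,$$
in $(\mathbb R^4\cup\{\infty\})\times\mathbb R^4\times\mathbb R\times\mathbb R^4$. It is compact and metrizable. Since $a\mapsto u_a$ is continuous, the closure adds only points with $a=\infty$.

For $u=(a,\bar u,f,l)\in\mathbb U$ put
$$m(x,u)=\bar u-x,\qquad r(x,u)=f+\frac{\langle l,x-a\rangle+C_1|x-a|^2}{1+|x-a|^2},\tag{4.6}$$
with $r=f+C_1$ if $a=\infty$. For a large absolute constant $C_1$,
$$\frac{\varepsilon^2}2\Delta\varphi(x)+\langle m(x,u),\nabla\varphi(x)\rangle+r(x,u)\ge0,$$
with equality exactly when $u=u_x$. For $|x-a|\le1/2$ this follows from Lemma 4.2. Otherwise $r\ge C_1/5-C$, and it follows from (4.4).

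The data (4.6) satisfy (A) with an absolute constant $M_0$. The function $\varphi$ solves (1.2) with $\rho^*_\varepsilon=0$. The only $\varepsilon$-selector is $v(x)=u_x$, and $m(x,v(x))=b(x)$.

### 4.3. Occupation of the layer

For $\delta>0$ let $\eta$ be the invariant probability measure of $\mathcal L_\delta$. For $\delta=0$ fix an initial state with $\xi\ne0$. Its trajectory is bounded, and we let $\eta$ be a limit of its empirical measures along times realizing the lower limit in the cost. In both cases (2.1) holds, each moment of $\eta$ is bounded by a constant, and the cost of $v$ is $\int r(\cdot,v)\,d\eta$.

**Lemma 4.3.** *If $c_0$ is small enough, then $\eta(V\le\nu,\ 5\le R\le7)\ge\frac12-o(1)$.*

*Proof.* *Step 1: the set $\mathcal A=\{\nu\le V\le3\nu\}$.* Let $\lambda=40\nu^{-1}\log n$. Choose $f$ such that $f'(t)$ is $e^{\lambda t}$ times a smooth nonincreasing cutoff, equal to $1$ on $[0,3\nu]$ and to $0$ on $[4\nu,\infty)$. Then $f''\le\lambda f'$. For small $c_0$, Lemma 4.1 and (4.1) give
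$$\mathcal L_\delta f(V)\le f'(V)\big[-cnV+C\delta^2n^4(1+\lambda)\big]\le cn\,f'(V)\,(\nu/2-V).$$
By (2.1), $\int f'(V)(V-\nu/2)\,d\eta\le0$. Hence $e^{\lambda\nu}\eta(\mathcal A)\le e^{\lambda\nu/2}$, that is,
$$\eta(\mathcal A)\le n^{-20}.\tag{4.7}$$

*Step 2: the set $\mathcal O=\{V>3\nu\}$.* Let $\Theta$ be smooth, equal to $0$ on $[0,2\nu]$ and to $1$ on $[3\nu,\infty)$. Let $f$ be either $R^2$ or $(1-\chi_0(R))\log|\zeta|^2$. On $\mathcal A$ we have $|\mathcal L_\delta(\Theta(V)f)|\le Cn^4(1+|x|^3)$. So (2.1), (4.7) and the Cauchy–Schwarz inequality give
$$\Big|\int_{\mathcal O}\mathcal L_\delta f\,d\eta\Big|\le Cn^{-6}.\tag{4.8}$$

For the first choice, $\mathcal L_\delta R^2=2\beta R^2+2\delta^2$. By (4.2),
$$\eta(\mathcal O\cap\{R>1\})\le\int_{\mathcal O}R^2\,d\eta\le\delta^2n^2+Cn^{-4}=o(1).$$

For the second choice, note that $D\le n^{-1}(1+|\zeta|^2)^{1/2}\le C|\zeta|^2/n$ on $\mathcal O$, and that $\delta^2n^3=o(1)$. On $\mathcal O\cap\{R\le2\}$, where $\chi=0$, we get
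$$\mathcal L_\delta\log|\zeta|^2\le-\frac2D+\frac{C\delta^2n^4}{|\zeta|^2}\le-\frac1D\le-\frac1{1+|x|}.$$
Also $|\mathcal L_\delta\chi_0(R)|\le Cn^{-2}$, and $\big|\log|\zeta|^2\big|\le C(\log n+|x|)$ on $\mathcal O$. The two factors of $f$ depend on different coordinates, so there is no cross term. Thus (4.8) yields
$$\int_{\mathcal O\cap\{R\le1\}}\frac{d\eta}{1+|x|}\le Cn^{-2}\log n.$$
Since the first moment of $\eta$ is bounded, $\eta(\mathcal O\cap\{R\le1\})=o(1)$. Altogether, $\eta(V>\nu)=o(1)$.

*Step 3: the radius.* We claim that $\int\beta\,d\eta\le0$. For $\delta>0$ and $t>0$, the function $\log(R^2+t)$ is subharmonic, so (2.1) gives
$$\int\frac{\beta R^2}{R^2+t}\,d\eta\le0.$$
Let $t\to0$ and use that $\eta$ has a density. For $\delta=0$, we have $\frac d{dt}\log R=\beta$ along the trajectory, and $\log R$ is finite initially and bounded above. This proves the claim.

Next apply (2.1) to $((R-6)^+)^3$. By (4.2), $\int_{R\ge7}|\beta|\,d\eta\le C\delta^2$. Hence
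$$\eta(R\ge7)\le n^2\int_{R\ge7}|\beta|\,d\eta=o(1).$$
Combining these facts with Step 2,
$$0\ge n^2\int\beta\,d\eta=\int_{R\le7}\big(f_1(V)-f_2(R)\big)d\eta-o(1)\ge1-2\eta(5\le R\le7)-o(1).$$
Since $\eta(V>\nu)=o(1)$, the lemma follows. ∎

We now fix $c_0$ so that Lemmas 4.2 and 4.3 hold.

**Theorem 4.4.** *There are absolute constants $M_0,c>0$ with the following property. Let $d\ge4$ and $\kappa>0$. For all $\varepsilon\le\varepsilon_0(\kappa)$ and $0\le\delta\le\varepsilon^{1+\kappa}$, there is a system, depending on $\varepsilon,\delta,\kappa$, that satisfies (A) with $M=M_0$ and has a unique $\varepsilon$-selector $v$, for which*
$$\rho_\delta(x,v)-\rho^*_\delta\ge c\min\Big\{1,\ \frac{\varepsilon^2}{\delta^{4/3}(\log(1/\varepsilon))^{2/3}}\Big\}.$$
*If $\delta>0$, this holds for every $x$. If $\delta=0$, the minimum is read as $1$, and it holds for every $x$ outside a subspace of codimension two.*

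*Proof.* We may assume $\kappa\le1/2$. We may also assume $d=4$, since further coordinates can be given the drift $-x_i$ and left out of the cost. Take the system (4.6). By (4.3),
$$G=-\frac{\varepsilon^2}2\Delta\varphi\ge cg\,k\,e^{-4|y|}-C\varepsilon^2.$$
On the set in Lemma 4.3 we have $k=1$ and $|y|\le1$. Hence $\int G\,d\eta\ge cg-C\varepsilon^2$.

Since $r(\cdot,v)=G-\langle b,\nabla\varphi\rangle$, applying (2.1) to $\varphi$ gives
$$\rho_\delta(x,v)=(1-\delta^2/\varepsilon^2)\int G\,d\eta.$$
By Theorem 1.1, $\rho_\delta^*\le\rho_\varepsilon^*+C\varepsilon=C\varepsilon$. As $\delta/\varepsilon\to0$ and $g\ge\varepsilon^{2/3}$, the loss is at least $cg$ for small $\varepsilon$. The definition of $g$ gives the result. ∎

**Remark 4.5.** (i) In (4.6) the drift is affine in $x$, and the $x$-derivatives of $r$ of each order are bounded independently of $\varepsilon$ and $\delta$. So assuming more smoothness in the state cannot improve the exponent in (1.3). The closed loop drift is smooth, so the loss does not come from nonuniqueness of solutions.

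(ii) Theorem 4.4 concerns the worst case over a fixed class of data. It does not assert that one system attains the bound for all $\varepsilon$. We have not determined whether the logarithm in (1.4) is needed, or the size of $\mathcal E$ when $d\le3$ or when $\delta$ is comparable to $\varepsilon$.

## Appendix

Under (A), $\langle m(x,u),x\rangle\le-|x|^2+M|x|$. For $\delta>0$ and a measurable feedback $v$, the standard theory of nondegenerate diffusions [1, Chapter 2] gives the following facts. The closed loop equation has a unique strong solution, which is positive recurrent. Its invariant probability measure $\eta$ is unique and has a positive density. Time averages of bounded measurable functions converge to their $\eta$-means from every initial state.

Itô's formula for $|x|^{2j}$ bounds the corresponding moment of $\eta$ in terms of $j,d,M$. Itô's formula for the stationary process then gives (2.1).

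**Lemma A.1.** *Assume (A), and let $0<\varepsilon\le1$. Equation (1.2) has a solution $\varphi\in C^2$ with $|\nabla\varphi|\le M$ and $\nabla^2\varphi\le\Lambda I$, where $\Lambda$ depends only on $M$. If a Lipschitz $C^2$ function solves (1.2) with some constant on the right, then that constant is $\rho^*_\varepsilon$ and the function differs from $\varphi$ by a constant.*

*Proof.* Fix a control, and let $X^\pm,X$ start from $x\pm w$ and $x$, with the same noise. By (A), $|X^\pm-X|\le|w|e^{-t}$. The process $Y=\frac12(X^++X^-)-X$ satisfies $Y(0)=0$ and
$$\dot Y=m(X+Y,U)-m(X,U)+O(|w|^2e^{-2t}).$$
Thus $|Y|\le C|w|^2e^{-t}$, and
$$r(X^+,U)+r(X^-,U)-2r(X,U)\le C|w|^2e^{-t}.$$
It follows that the value function $V_\lambda$ with discount $\lambda>0$ is $M$-Lipschitz and semiconcave, uniformly in $\lambda$ and $\varepsilon$.

By [1, Theorem 3.5.6], $V_\lambda$ is a $C^2$ solution of (1.2) with $\lambda V_\lambda$ on the right. Since $|\lambda V_\lambda|\le M$, interior elliptic estimates bound $V_\lambda-V_\lambda(0)$ in $C^{2,1/2}_{\rm loc}$ for fixed $\varepsilon$. A subsequential limit as $\lambda\to0$ solves (1.2) with a constant on the right and has the stated bounds.

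For any Lipschitz $C^2$ solution, Itô's formula shows that this constant is a lower bound for the cost and is attained by a minimizing selector. It therefore equals $\rho^*_\varepsilon$.

Let $\tilde\varphi$ be another such solution and put $f=\tilde\varphi-\varphi$. Define $\mathcal L_\varepsilon$ and its invariant measure $\eta$ using a selector for $\varphi$. Then $\mathcal L_\varepsilon f\ge0$, so $\mathcal L_\varepsilon f=0$ almost everywhere by (2.1). Consequently
$$\varepsilon^2\int|\nabla f|^2d\eta=\int\mathcal L_\varepsilon(f^2)\,d\eta=0,$$
and $f$ is constant. ∎
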